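# EXPONENTIALLY MANY SWITCHINGS IN SOME SCALAR NEUTRAL TYPE OPTIMAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $T>1$, and let the numbers $b,\delta,\rho$ satisfy throughout
$$b>0,\qquad \delta\ge 0,\qquad 0<\rho<1,\qquad \rho e^{-\delta}<1/4 .$$
A *control* is a measurable function $v:[0,T]\to[-\rho,\rho]$. It determines the absolutely continuous solution $x_v$ of
$$\dot x(t)=v(t)\dot x(t-1)-bx(t),\quad t\in[0,T];\qquad x(t)=1,\quad t\le 0. \tag{1}$$
We consider the problem
$$J(v)=\int_0^T e^{-\delta t}x_v(t)\,dt\to\max . \tag{2}$$

With the integral taken as a second coordinate, this is one of the simplest problems of the class studied by Gorgodze [1], where a control multiplies the delayed derivative. The necessary conditions of [1] assume that this control is piecewise continuous. For linear ordinary equations the maximum principle also bounds the number of pieces. We show that no bound better than exponential in $T$ can be added to the theorems of [1], even for problem (1), (2).

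**Definition 1.** A control $v$ is *optimal* if it maximizes $J$. It is *extremal* if the solution of
$$\dot\chi(t)=b\psi(t)-e^{-\delta t},\quad \psi(t)=\chi(t)+\psi(t+1)v(t+1),\quad \chi(T)=0,\quad \psi(t)=0\ \ (t>T) \tag{3}$$
satisfies
$$\int_0^T\psi(t)\dot x_v(t-1)\,[v(t)-v_1(t)]\,dt\ge0\quad\text{for every control }v_1. \tag{4}$$

These are the adjoint system and the maximum condition (6) of [1], with cost multiplier $-1$.

**Definition 2.** A control has *at most $n$ switchings* if $[0,T]$ can be divided into $n+1$ intervals, on each of which either $v\ge0$ a.e. or $v\le0$ a.e.

**Definition 3.** Let $0\le\varepsilon<\rho$. An *$\varepsilon$-perturbation* of (1), (2) is a problem
$$\dot x(t)=v(t)\dot x(t-1)+f(x(t),x(t-\theta)),\qquad x(t)=1\ \ (t\le0),$$
$$-\rho_-\le v(t)\le\rho_+,\qquad J(v)=\int_0^Te^{-\delta t}g(x_v(t))\,dt\to\max,$$
where $0<\theta\le1$, $f\in C^1(\mathbb R^2)$, $g\in C^1(\mathbb R)$, $f(0,0)=0$, and each of
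$$|f_{x_1}+b|,\qquad |f_{x_2}|,\qquad |g'-1|,\qquad |\rho_\pm-\rho|$$
is everywhere at most $\varepsilon$. Problem (1), (2) itself is included.

Denote by $\tilde x$ the solution of
$$\dot x(t)=\rho|\dot x(t-1)|-bx(t),\qquad t\ge0, \tag{5}$$
with $x(t)=1$ for $t\le 0$. Put $\tilde v(t)=\rho$ where $\dot{\tilde x}(t-1)>0$, and $\tilde v(t)=-\rho$ elsewhere. Let $N(T)$ be the least $n$ such that $\tilde v$ has at most $n$ switchings on $[0,T]$, and let $\Lambda=(3+\sqrt5)/2$.

**Theorem 1.** *For a control $v$ of problem (1), (2) the following are equivalent: $v$ is optimal; $v$ is extremal; $v=\tilde v$ a.e. on $[1,T]$. The function $\tilde v$ is piecewise constant on $[0,T]$, and $N(T)\le\Lambda^T$.*

**Theorem 2.** *If $\rho<e^{-b/2}$, then $N(T)$ is bounded as $T\to\infty$. If $\rho>e^{-b/2}$, then $N(T)\to\infty$.*

**Theorem 3.** *Suppose that*
$$e^{-b/2}<\rho\le e^{-b/2}+e^{-b}. \tag{6}$$
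*Then there are positive numbers $\varepsilon,c,h,p$, depending only on $b,\delta,\rho$, with the following property. For every $T>1$, every $\varepsilon$-perturbation has an optimal control, and each of its controls $v$ with at most $n$ switchings satisfies*
$$\max J-J(v)\ge c\,(n+1)^{-p}\qquad\text{whenever } n+1\le ce^{hT}. \tag{7}$$
*In particular, each of its optimal controls has more than $ce^{hT}-1$ switchings.*

*For problem (1), (2) itself,*
$$ce^{hT}-1<N(T)\le\Lambda^T .$$
*In this problem, for every $n\ge1$, some control with at most $n$ switchings satisfies $\max J-J(v)\le Cn^{-p'}$, where $C,p'>0$ do not depend on $n$ or $T$.*

**Theorem 4.** *Let $\delta=0$ and let (6) hold. Consider the equation in (1) on $[t_0,0]$, with $x(t)=1$ for $t\le t_0$ and a non-fixed initial moment $t_0\in(-T,0)$. Put*
$$W(t_0)=\max_v\Big[\lambda x_v(0)+\int_{t_0}^0x_v(t)\,dt\Big].$$
*For each $T>1$ there is $\lambda_T>1/b$ such that, for $1/b<\lambda<\lambda_T$, the function $W$ has at least $ce^{hT}-T-1$ strict local maxima at non-integer points. Here $c,h$ are the numbers from Theorem 3.*

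Each of these maxima gives a locally optimal element in the sense of [1]. Hence no strengthening of the necessary conditions for the initial moment can exclude any of them.

Theorems 3 and 4 apply, for example, to the undiscounted problem for
$$\dot x(t)=v(t)\dot x(t-1)-4x(t),\qquad |v(t)|\le 1/7 .$$
If $b\le\ln\Lambda$, the right inequality in (6) holds automatically. For such $b$ and $\rho\ne e^{-b/2}$, the number $N(T)$ is therefore either bounded or of exponential growth. We do not settle the case $\rho=e^{-b/2}$, the rate of growth for $\rho>e^{-b/2}+e^{-b}$, or the exact exponent under (6).

The proofs rest on five lemmas. Their main point is that under (6) the function $\dot{\tilde x}$ decays exponentially faster than $\rho^t$, while its slope does not. Unnumbered constants $c,C>0$ may change from line to line and never depend on $T$ or on the control.

Put $z_k(s)=\dot{\tilde x}(k+s)$ for $0<s<1$. Remove from $(0,1)$ the zeros of $z_0,\dots,z_{k-1}$, and call the remaining components *intervals of rank $k$*. Let $\nu_k$ be their number.

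**Lemma 1.** (a) *The function $z_k$ is continuous. On each interval of rank $k$ it equals $e^{-bs}$ times a polynomial of degree exactly $k$. Moreover, $\nu_k\le\Lambda^{k-1}$ for $k\ge1$.*

(b) *If $\rho>e^{-b}$, there is $\kappa>0$ such that, for every $m\ge2$, some interval of rank $m$ contains a non-degenerate segment $P$ on which $|z_m'|>3\kappa\rho^m$.*

*Proof.* (a) We have $z_0=-be^{-bs}$, so $\nu_0=\nu_1=1$. For $k\ge1$,
$$z_k(s)=\rho|z_{k-1}(s)|-b\tilde x(k+s). \tag{8}$$
This gives continuity. On an interval of rank $k$ it also gives
$$z_k'+bz_k=\pm\rho z_{k-1}'$$
with a constant sign. The stated form of $z_k$, and with it the finiteness of $\nu_{k+1}$, follow by induction.

Fix $k\ge1$. For $0\le i\le k$, let $Z_i$ be the number of zeros of the derivative $z_i^{(k-i)}$ lying in intervals of rank $i$. Then $Z_0=0$. On an interval of rank $i\ge1$,
$$\big(e^{bs}z_i^{(k-i)}\big)'=\pm\rho e^{bs}z_{i-1}^{(k-i+1)} .$$
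Rolle's theorem yields $Z_i\le\nu_i+Z_{i-1}$. Thus
$$\nu_{k+1}=\nu_k+Z_k\le\nu_k+(\nu_1+\dots+\nu_k).$$
Since $1+\Lambda/(\Lambda-1)=\Lambda$, induction gives the bound.

(b) Direct integration gives
$$z_1(s)=be^{-bs}(\rho-e^{-b}-\rho bs).$$
This function has a simple zero $s_*=(1-e^{-b}/\rho)/b$. It lies in $(0,1)$ because $e^{-b}<\rho<1$. Put $3\kappa=|z_1'(s_*)|$.

Suppose that a continuous function $z$ has one-sided derivatives $p_-,p_+$ at a point. The jump of $|z|'$ there has modulus $|p_+-p_-|$ if $z\ne0$ at that point, and $|p_+|+|p_-|$ if $z=0$. So taking the absolute value never reduces the jump.

The last term of (8) is continuously differentiable on $(0,1)$. Hence $z_m'$ has a jump of modulus at least $6\kappa\rho^{m-1}$ at $s_*$. One of its one-sided limits has modulus at least $3\kappa\rho^{m-1}>3\kappa\rho^m$. Choose $P$ close to $s_*$ on that side. ∎

For an $\varepsilon$-perturbation, the counterpart of (5) is
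$$\dot x(t)=\Phi(\dot x(t-1))+f(x(t),x(t-\theta)),\qquad \Phi(z)=\max\{\rho_+z,\,-\rho_-z\}. \tag{9}$$
When a perturbation is under discussion, $\tilde x$ denotes the solution of (9) equal to $1$ for $t\le0$, and $\tilde v$ is defined as before with the values $\rho_+$ and $-\rho_-$. Then $x_{\tilde v}=\tilde x$. For any control $v$ put
$$d_v(t)=\Phi(\dot{\tilde x}(t-1))-v(t)\dot{\tilde x}(t-1)\ge0 .$$

**Lemma 2.** *Let $\varepsilon$ be small enough, depending only on $b,\delta,\rho$. For every $\varepsilon$-perturbation and every control $v$,*
$$J(\tilde v)-J(v)=\int_0^T\psi(t)d_v(t)\,dt, \tag{10}$$
*where $0<\psi\le C$ on $[0,T)$ and $\psi(t)\ge ce^{-\delta t}$ on $[0,T-1]$. In particular, $\tilde v$ is optimal. For problem (1), (2), $\psi$ is the solution of (3).*

*Proof.* The difference $y=\tilde x-x_v$ vanishes for $t\le0$. By the integral mean value formula there are continuous functions $\alpha_i$ with $|\alpha_i|\le\varepsilon$ such that $g(\tilde x)-g(x_v)=(1+\alpha_0)y$ and
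$$d_v(t)=\dot y(t)-v(t)\dot y(t-1)+(b-\alpha_1(t))y(t)-\alpha_2(t)y(t-\theta).$$
Solve backwards, by steps, the system
$$\dot\chi(t)=(b-\alpha_1(t))\psi(t)-(\alpha_2\psi)(t+\theta)-(1+\alpha_0(t))e^{-\delta t},$$
$$\psi(t)=\chi(t)+w(t),\qquad w(t)=(v\psi)(t+1),\qquad \chi(T)=0 .$$
Here $\psi$ and products containing it vanish beyond $T$. Shifting the delayed arguments, we obtain
$$\int_0^T\psi d_v\,dt=\int_0^T\big[\chi\dot y+\dot\chi y+(1+\alpha_0)e^{-\delta t}y\big]dt=\chi(T)y(T)+J(\tilde v)-J(v). \tag{11}$$
This proves (10).

Variation of constants gives
$$\psi(t)=w(t)+\int_t^Te^{-b(s-t)}\big[(1+\alpha_0(s))e^{-\delta s}+(\alpha_1\psi)(s)+(\alpha_2\psi)(s+\theta)-bw(s)\big]ds. \tag{12}$$
Put
$$M_0(t)=\frac{1-e^{-(b+\delta)(T-t)}}{b+\delta},\qquad M(t)=\sup_{s\ge t}e^{\delta s}|\psi(s)|,\qquad q=2(\rho+\varepsilon)e^{-\delta}+\frac{2\varepsilon}b .$$
Since $\rho e^{-\delta}<1/4$, we have $2q+\varepsilon<1$ for small $\varepsilon$. By (12),
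$$|e^{\delta t}\psi(t)-M_0(t)|\le\varepsilon M_0(t)+qM(t).$$
Both $M_0$ and $M$ are non-increasing, so $M\le(1+\varepsilon)M_0/(1-q)$. Therefore
$$\frac{1-2q-\varepsilon}{1-q}M_0(t)\le e^{\delta t}\psi(t)\le\frac{1+\varepsilon}{1-q}M_0(t),$$
which gives the required bounds. ∎

*Proof of Theorem 1.* By Lemma 1, $\dot{\tilde x}\neq0$ a.e. on $(0,\infty)$, while $\dot{\tilde x}=0$ for $t<0$. So by (10), $v$ is optimal exactly when $v=\tilde v$ a.e. on $[1,T]$.

Since $\psi>0$ on $[0,T)$ for every control, (4) is equivalent to
$$v(t)\dot x_v(t-1)=\rho|\dot x_v(t-1)|\quad\text{a.e.}$$
This says that $x_v$ solves (5), that is, $x_v=\tilde x$. That is again equivalent to $v=\tilde v$ a.e. on $[1,T]$.

By Lemma 1, $\dot{\tilde x}$ can change sign at no more than $\nu_{k+1}\le\Lambda^k$ points of $[k,k+1)$. Hence $N(T)\le\sum_{0\le k<T-1}\Lambda^k\le\Lambda^T$. ∎

We now study (5) with arbitrary initial data. Let $\mu>0$ be the unique positive root of $\mu(1+\rho e^\mu)=b$, and put $a=\rho e^\mu$. Then $b=\mu(1+a)$, and the numbers
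$$a-1,\qquad b/2-\mu,\qquad \rho-e^{-b/2}$$
have the same sign.

The *state* of a solution of (5) or (9) at time $t$ is $S(t)=(x(t),\dot x(t+\cdot))\in\mathbb R\times L_\infty(-1,0)$. For $S=(\xi,\zeta)$ put
$$r(S)=\operatorname*{ess\,sup}_{-1<s<0}e^{\mu s}|\zeta(s)|,\qquad \|S\|=|\xi|+r(S),\qquad \ell(S)=\frac ba\xi+\mu\int_{-1}^0e^{\mu s}|\zeta(s)|\,ds .$$
On the cone $\mathcal C_K=\{S:\xi\ge0,\ r(S)\le K\ell(S)\}$ the quantities $\ell(S)$ and $\|S\|$ are comparable.

The right-hand sides of (5) and (9) are Lipschitz and vanish at zero. They differ by at most $\varepsilon(|x(t)|+|x(t-\theta)|+|\dot x(t-1)|)$. Gronwall's inequality on successive unit intervals therefore gives, for the states $S$ and $S_\varepsilon$ of solutions of (5) and (9),
$$\|S_\varepsilon(t)-S(t)\|\le C_l\big(\|S_\varepsilon(0)-S(0)\|+\varepsilon\|S_\varepsilon(0)\|\big),\qquad 0\le t\le l. \tag{13}$$
Here $C_l$ depends only on $b,\rho,l$.

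For a solution of (5) with $x(0)\ge0$ put
$$X=e^{\mu t}x,\qquad Y=e^{\mu t}\dot x,\qquad R=|Y|,\qquad L(t)=e^{\mu t}\ell(S(t))=\frac baX(t)+\mu\int_{t-1}^tR\,ds .$$
Equation (5) becomes
$$Y(t)=aR(t-1)-bX(t),\qquad \dot X(t)=a\,[R(t-1)-\mu X(t)]. \tag{14}$$
Thus $X\ge0$, and
$$X(t+1)\ge e^{-a\mu}\Big(X(t)+a\int_{t-1}^tR\,ds\Big).$$
Using also $b=\mu(1+a)$, we get for $t\ge0$
$$\dot L=\mu(Y+|Y|)\ge0,\qquad bX(t)\le aL(t),\qquad bX(t+1)\ge ae^{-a\mu}L(t). \tag{15}$$

**Lemma 3.** *Let $\rho>e^{-b/2}$. Then every solution of (5) satisfies $x(t)=O(\rho^t)$. If, in addition, $S(t)\in\mathcal C_K$ for all $t\ge0$, then*
$$\|S(t)\|\le C\rho^te^{-ct}\|S(0)\|,$$
*where $c,C$ depend only on $b,\rho,K$.*

*Proof.* Put
$$E(t)=b\rho^{-2t}x(t)^2+\int_{t-1}^t\rho^{-2s}\dot x(s)^2\,ds .$$
By (5), $(\dot x(t)+bx(t))^2=\rho^2\dot x(t-1)^2$. Consequently
$$\dot E(t)=-b\,(b+2\ln\rho)\,\rho^{-2t}x(t)^2 .$$
Since $b+2\ln\rho>0$, the function $E$ is non-increasing. This proves the first assertion.

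On $\mathcal C_K$ the Cauchy–Schwarz inequality shows that $\rho^{2t}E(t)$ is comparable with $\ell(S(t))^2$ and with $\|S(t)\|^2$. By (15), $x(t+1)\ge c\,\ell(S(t))$. Hence
$$\dot E(t+1)\le-cE(t)\le-cE(t+1)\qquad\text{for a.e. }t\ge0,$$
and $E$ decays exponentially. ∎

**Lemma 4.** *Under (6) there are $\varepsilon,C_0,h>0$, depending only on $b,\rho$, such that for every $\varepsilon$-perturbation*
$$|\dot{\tilde x}(t)|\le C_0\,\rho^te^{-2ht}\qquad\text{for a.e. }t\ge0. \tag{16}$$

*Proof.* Here $a>1$ and $\mu<b/2$. By (6),
$$a-1=e^\mu(\rho-e^{-\mu})<e^{\mu}(\rho-e^{-b/2})\le e^{\mu-b}=e^{-a\mu}.$$
So we can fix $K>a$ such that
$$\beta=ae^{-a\mu}-(a-1)K>0 .$$
For a state $S=(\xi,\zeta)$ define
$$\Gamma(S)=\min\Big\{\xi,\ \ K\ell(S)-r(S),\ \ \operatorname*{ess\,inf}_{0<t<1}\,[KL(t)-R(t)]\Big\},$$
where $L$ and $R$ are formed from the solution of (5) with initial state $S$. By (13) with $\varepsilon=0$, the functional $\Gamma$ is Lipschitz. For the state $(1,0)$ we have $R=bX\le aL$ on $(0,1)$, so $\Gamma(1,0)\ge0$.

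Consider a solution of (5) with $S(0)\ne0$ and $\Gamma(S(0))\ge0$. Then $L$ is positive and non-decreasing, and $U=R/L$ is at most $K$ a.e. on $(0,1)$. By (14),
$$R(t)\le\max\{bX(t),\ aR(t-1)-bX(t)\}.$$
Together with (15) this gives, for a.e. $t>1$ with $U(t-1)\le K$,
$$U(t)\le\max\{a,\ aU(t-1)-ae^{-a\mu}\}\le\max\{a,\ U(t-1)-\beta\}.$$
Thus $U\le K$ a.e. on $(0,\infty)$, and $U\le a$ a.e. on $(l_0,\infty)$, where $l_0=\lceil (K-a)/\beta\rceil$. Since $L$ is non-decreasing, $S(t)\in\mathcal C_K$ for all $t\ge0$.

By Lemma 3 there is an integer $l\ge l_0+1$, independent of the solution, such that
$$\|S(l)\|\le\tfrac14\rho^l\|S(0)\| .$$
By (15), the first entry of $\Gamma(S(l))$ is at least $(a/b)e^{-a\mu-\mu l}L(0)$. The other two are at least $(K-a)e^{-\mu l}L(0)$, because $U\le a$ on $(l-1,l+1)$. Therefore
$$\Gamma(S(l))\ge c\|S(0)\| .$$

Now apply (13). If $\varepsilon$ is small enough, every solution of (9) with $\Gamma(S_\varepsilon(0))\ge0$ satisfies
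$$\Gamma(S_\varepsilon(l))\ge0,\qquad \|S_\varepsilon(l)\|\le\tfrac12\rho^l\|S_\varepsilon(0)\|,$$
and $\|S_\varepsilon(t)\|\le C\|S_\varepsilon(0)\|$ on $[0,l]$. Equation (9) is autonomous, so this can be iterated from the state $(1,0)$. We obtain (16) with $2h=l^{-1}\ln2$. ∎

**Lemma 5.** *Let $\rho>e^{-b}$ and $C_0,h>0$. There are $\varepsilon,c,p>0$, depending only on $b,\delta,\rho,C_0,h$, such that (7) holds for every $\varepsilon$-perturbation satisfying (16).*

*Proof.* Put $\rho_*=\rho e^{-h}$. Take $\varepsilon\le\rho/3$ so small that $\rho_\pm\ge\rho_*$ and Lemma 2 applies. For the perturbed problem write
$$z_j(s)=\dot{\tilde x}(j+s),\qquad F(t)=f(\tilde x(t),\tilde x(t-\theta)).$$
The function $F$ is locally Lipschitz, and each $z_j$ is Lipschitz on $(0,1)$. By (16),
$$|z_j(s)|\le C_0\rho_*^je^{-hj},\qquad |\dot F(j+s)|\le C_1\rho_*^je^{-hj}\quad\text{a.e.}, \tag{17}$$
with $C_1$ independent of the perturbation. Take $\kappa$ from Lemma 1(b), fix $m\ge2$ with
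$$C_1\sum_{j>m}e^{-hj}\le\kappa,$$
and take the corresponding segment $P$.

By (13), as $\varepsilon\to0$ the functions $z_0,\dots,z_m$ converge uniformly to the unperturbed ones. So does $\dot F$ in $L_\infty(0,m+1)$. For small $\varepsilon$ the functions $z_0,\dots,z_{m-1}$ therefore keep their signs on $P$. Differentiating $z_j=\Phi(z_{j-1})+F(j+\cdot)$, we see that $z_m'$ converges in $L_\infty(P)$ as well. These convergences are uniform over all $\varepsilon$-perturbations. After decreasing $\varepsilon$, we may thus assume that
$$z_m'\ \text{has one sign and}\ |z_m'|\ge2\kappa\rho^m\ \text{a.e. on }P. \tag{18}$$

Let $v$ have at most $n$ switchings. On the intervals of Definition 2, put $\hat v=\rho_+$ if $v\ge0$ a.e. there, and $\hat v=-\rho_-$ otherwise. At almost every point where $d_{\hat v}\neq0$ we have $v(t)\dot{\tilde x}(t-1)\le0$, and hence
$$d_{\hat v}=(\rho_++\rho_-)|\dot{\tilde x}(t-1)|,\qquad d_v\ge\min(\rho_+,\rho_-)\,|\dot{\tilde x}(t-1)| .$$
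So $d_{\hat v}\le3d_v$ a.e.

The segment $P$ contains an open interval $Q$ of length $\omega=|P|/(n+1)$ that is free of the fractional parts of the $n$ division points. Let $k$ be the least integer greater than $m$ with
$$C_0e^{-hk}\le\kappa\omega/8 .$$
Then $e^{hk}\le C_2(n+1)$. Assume that $n+1\le C_2^{-1}e^{h(T-2)}$, so that $k\le T-2$.

For $m<j\le k$ the function $\hat v(j+s)$ equals a constant $v_j$ on $Q$, and there
$$z_j(s)=v_jz_{j-1}(s)+F(j+s)+d_{\hat v}(j+s).$$
Put $\Pi_j=v_{m+1}\cdots v_j$, so that $|\Pi_j|\ge\rho_*^{j-m}$. Dividing by $\Pi_j$ and summing, we get
$$\frac{z_k(s)}{\Pi_k}=G(s)+\sum_{j=m+1}^k\frac{d_{\hat v}(j+s)}{\Pi_j},\qquad G(s)=z_m(s)+\sum_{j=m+1}^k\frac{F(j+s)}{\Pi_j}. \tag{19}$$
By (17), (18) and the choice of $m$, the function $G$ is monotone on $Q$ and $|G'|\ge\kappa\rho^m$ a.e. Hence
$$\int_Q|G|\,ds\ge\kappa\rho^m\omega^2/4 .$$
On the other hand, $|z_k/\Pi_k|\le C_0\rho^me^{-hk}\le\kappa\rho^m\omega/8$. It follows from (19) that
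$$\rho_*^{m-k}\int_0^{k+1}d_{\hat v}\,dt\ge\kappa\rho^m\omega^2/8 .$$
Since $k+1\le T-1$, Lemma 2 gives
$$\max J-J(v)\ge c\,e^{-\delta k}\rho_*^k\,\omega^2\ge c\,(n+1)^{-p},\qquad p=2+\frac{\delta-\ln\rho_*}{h}.$$
Decreasing $c$ so that $c\le C_2^{-1}e^{-2h}$, we obtain (7). ∎

*Proof of Theorem 2.* Let $\rho<e^{-b/2}$, so that $a<1$. For the solution $\tilde x$ of (5) put
$$H(t)=\frac baX(t)^2+\int_{t-1}^tR^2\,ds .$$
By (14) and $b=\mu(1+a)$,
$$\dot H=-(1-a^2)\,[R(t-1)-\mu X(t)]^2=-\frac{1-a^2}{a^2}\dot X^2 .$$
Thus $H$ is bounded and $\dot X\in L_2(0,\infty)$. Then $L$ is bounded too, and by (15) it increases to a positive limit. Moreover,
$$\int_{t-1}^tR\,ds=\int_t^{t+1}\Big(\mu X+\frac{\dot X}a\Big)ds=\mu X(t)+o(1).$$
So $L=(b/a+\mu^2)X+o(1)$, and $X$ tends to a limit $X_\infty>0$. By (14),
$$|Y(t)+\mu X_\infty|\le a\,|Y(t-1)+\mu X_\infty|+b\,|X(t)-X_\infty| .$$
Since $a<1$ and $Y$ is locally bounded, $Y(t)\to-\mu X_\infty<0$. Hence $\tilde v$ is eventually constant, and $N(T)$ is bounded.

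Now let $\rho>e^{-b/2}$, and suppose that the non-decreasing function $N(T)$ is bounded. Then $\dot{\tilde x}$ eventually has one sign. We have $\tilde x>0$ by (14) and $\tilde x\to0$ by Lemma 3, so eventually $\dot{\tilde x}\le0$. For such $t$, (14) and (15) give $R\le bX\le aL$. Thus $S(t)\in\mathcal C_a$ from some time on.

Lemma 3, applied from that time, yields (16) with some $C_0,h>0$. Lemma 5 with $v=\tilde v$ then gives $N(T)>ce^{hT}-1$, a contradiction. ∎

*Proof of Theorem 3.* Existence follows from Lemma 2, inequality (7) from Lemmas 4 and 5, and the upper bound on $N(T)$ from Theorem 1.

For the last assertion let $k=\lfloor\ln n/\ln\Lambda\rfloor$. Take $v=\tilde v$ for $t\le k$ and $v=0$ for $t>k$. This control has at most $\Lambda^k\le n$ switchings. By (10) and (16),
$$\max J-J(v)\le C\int_{k-1}^\infty|\dot{\tilde x}|\,dt\le C\rho^k\le Cn^{-p'},\qquad p'=-\frac{\ln\rho}{\ln\Lambda}.\qquad ∎$$

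*Proof of Theorem 4.* Here $\rho<1/4$. Shift $t_0$ to $0$, so that the duration is $s=-t_0$. Repeat the proof of Lemma 2 on $[0,s]$ with $\varepsilon=0$ and $\chi(s)=\lambda>1/b$. By (11), formula (10) holds for the new functional.

Formula (12) acquires the term $\lambda e^{-b(s-t)}$. Its part not containing $w$ then lies between $1/b$ and $\lambda$. Hence
$$\sup|\psi|\le\frac{\lambda}{1-2\rho},\qquad \psi\ge\frac1b-\frac{2\rho\lambda}{1-2\rho}.$$
The last expression is positive for $\lambda$ close to $1/b$. So $\tilde v$ remains optimal for every duration, and $W(-s)=\lambda\tilde x(s)+\int_0^s\tilde x\,dt$. For non-integer $s$, equation (5) gives
$$\frac d{ds}W(-s)=\tilde x(s)+\lambda\dot{\tilde x}(s)=\frac\rho b|\dot{\tilde x}(s-1)|+\Big(\lambda-\frac1b\Big)\dot{\tilde x}(s). \tag{20}$$

The function $\dot{\tilde x}(s-1)$ has finitely many non-integer zeros $s_i\in(1,T)$, and their number is at least $N(T)-T$. Choose $s_i'<s_i$ so that $[s_i',s_i)$ contains no integer and no such zero.

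At $s_i$ we have $\dot{\tilde x}=-b\tilde x<0$, so (20) is negative. At all the points $s_i'$ it is positive, provided $\lambda$ is close enough to $1/b$. Hence $W(-s)$ has a local maximum in each of the disjoint intervals $(s_i',s_i)$.

By Lemma 1 and (8), $\tilde x$ is piecewise of the form $e^{-bs}$ times a non-zero polynomial. Since $\lambda b\ne1$, the same is true of (20). Its zeros are therefore isolated, and the maxima are strict. Theorem 3 gives their number. ∎

We close with the relation to earlier work. Necessary conditions for quasi-linear neutral problems were developed after [1] in [2], [3], [4], and an analogue of the maximum principle for neutral systems is given in [5]. We know of no earlier estimate for the number of switchings of an optimal neutral coefficient.

For time-optimal control of a controllable autonomous linear ordinary system with one input, the number of switchings is less than the dimension when the spectrum is real [6]. In general it grows at most linearly in $T$; linear lower bounds are proved in [7]. Infinitely many switchings occur stably for nonlinear ordinary systems of high dimension through Fuller's phenomenon [8]. Equation (1) is scalar and linear in the state, and the effect comes from the neutral term: if $\dot x(t-1)$ is replaced by $x(t-1)$, a comparison argument shows that $v\equiv\rho$ is optimal.

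In the variable $\eta=-\dot{\tilde x}/(b\tilde x)$, equation (5) reads
$$\eta(t)=1-\rho\,\frac{\tilde x(t-1)}{\tilde x(t)}\,|\eta(t-1)| .$$
This is a tent map whose slope depends on the solution. The growth of oscillations under interval maps, and in difference equations with continuous argument, is classical [9], [10]. The comparison of slope with amplitude in Lemma 5 follows that idea. Chaotic optimal policies are known in discrete time [11]. Lemma 2 is an exact increment formula of the usual kind, and $E$ and $H$ are functionals of Lyapunov–Krasovskii type. What is added here is the threshold $\rho=e^{-b/2}$, the control of the solution-dependent slope under (6), and the resulting bounds for optimal and nearly optimal controls.
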